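\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Hr}{\widetilde{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{A Short Proof of the Interpolation Theorems\\
for Data-driven Structured Realization}
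\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schulze, Unger, Beattie, and Gugercin characterized the realizations
$C\cK(s)^{-1}B$ that match tangential values and first derivatives at points
where $\cK$ is nonsingular. For $\cK(s)=\sum_k h_k(s)A_k$ they also showed,
under a rank condition and a spanning condition, that redundant states can be
removed. We derive all of these results from one elementary residual identity.
The proof needs no formula for the derivative of an inverse, no unitary bases,
and no second verification of interpolation after truncation. Under the same
hypotheses it also covers derivatives of any order and truncation by
non-orthogonal bases.
\end{abstract}

\noindent\textbf{Keywords:} structured realization, tangential interpolation,
Loewner framework, residual

\noindent\textbf{AMS(MOS) subject classification:} 93B15, 30E05, 93C05

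\section{Introduction}

Many dynamical systems are accessible only through samples of their frequency
response. The \emph{Loewner framework} \cite{MayA07} turns such samples into a
first-order model. Often, however, physical considerations call for a model of
second order or one with internal delays. Projection methods can retain such
features \cite{BeaG09}, but they need the matrices of the original system.
The \emph{structured realization} framework of Schulze, Unger, Beattie, and
Gugercin \cite{SUBG} needs only the samples and the desired structure.

The main theorem of that framework, \cite[Theorem~3.2]{SUBG}, expresses
interpolation by $C\cK(s)^{-1}B$ through equations in which no inverse occurs,
provided that $\cK$ is nonsingular at the interpolation
points.\footnote{Statement numbers for \cite{SUBG} refer to the arXiv preprint
of November 2016.} It is extended there to additional points (Theorem~3.11) and
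to Hermite data (Theorem~3.17). Two further results (Theorems~3.15 and~3.19)
treat singular $\cK$ under a rank condition and a spanning condition. The
singular case arises already for very small systems.

\begin{example}[cf.\ {\cite[Example~3.16]{SUBG}}]\label{ex:delay}
The delay system $\dot x(t)+x(t)+x(t-1)=u(t)$, $y(t)=x(t)$, has the transfer
function $1/\kappa$, where $\kappa(s)=s+1+\mathrm{e}^{-s}$. From $3n$ generic
samples and the correct delay structure, the construction in \cite{SUBG}
produces
\[
 \cK(s)=\kappa(s)\one\one^T,\qquad B=C^T=\one:=[1\ \cdots\ 1]^T\in\CC^n .
\]
For $n>1$ the matrix $\cK(s)$ is nowhere invertible, so states have to be
removed before one can speak of interpolation.
\end{example}

We prove the five theorems, in their full generality, by one argument. If
$Y\cK=C$ and $YB=\Hr$, then
\[
 \Hr r-Cx=Y(Br-\cK x)
\]
for all vectors $r$ and $x$. Thus, for holomorphic $Y$, a trial state $x(s)$
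that solves $\cK x=Br$ to some order at a point reproduces the output $\Hr r$ to
that order. The function $Y$ is never evaluated or differentiated explicitly,
and truncation merely changes the choice of $Y$. The identity itself is
classical; our contribution is the proof built on it.

Section~\ref{sec:setting} fixes the notation and discusses earlier work. The
proofs are in Section~\ref{sec:main}, and Section~\ref{sec:examples} contains
three examples.

\section{Problem Setting}\label{sec:setting}

We are given finitely many
\begin{align*}
 \text{left data:}\quad &(\mu_i,\ell_i,f_i)\in\CC\times\CC^p\times\CC^m,\\
 \text{right data:}\quad &(\sigma_j,r_j,g_j)\in\CC\times\CC^m\times\CC^p,
\end{align*}
and we call the points $\mu_i$ and $\sigma_j$ \emph{nodes}. Their number is
arbitrary, and they may coincide. Derivative data $f_i'\in\CC^m$ and
$g_j'\in\CC^p$ may be given as well, and so may numbers $\theta_{ij}$ for pairs
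with $\mu_i=\sigma_j$.

A \emph{realization} consists of matrices $B\in\CC^{n\times m}$ and
$C\in\CC^{p\times n}$ and an $n\times n$ matrix function $\cK$ that is complex
differentiable, hence holomorphic, near the nodes. Where $\cK(s)$ is
nonsingular, its transfer function is $\Hr(s)=C\cK(s)^{-1}B$. The realization
has \emph{affine structure} if
\begin{equation}\label{eq:affine}
 \cK(s)=\sum_{k=1}^K h_k(s)A_k
\end{equation}
with constant matrices $A_k$ and scalar functions $h_k$ holomorphic near the
nodes. The \emph{interpolation conditions} are
\begin{subequations}\label{eq:int}
\begin{gather}
 \Hr(\sigma_j)r_j=g_j,\qquad \ell_i^T\Hr(\mu_i)=f_i^T,\label{eq:int0}\\
 \Hr'(\sigma_j)r_j=g_j',\qquad \ell_i^T\Hr'(\mu_i)=(f_i')^T,\label{eq:int1}\\
 \ell_i^T\Hr'(\sigma_j)r_j=\theta_{ij}\quad\text{if }\mu_i=\sigma_j,
 \label{eq:int2}
\end{gather}
\end{subequations}
as far as the respective data are given. We set $\cM=\diag(\mu_i)$ and
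$\cS=\diag(\sigma_j)$, and write $\cL,\cF,\cF',\cR,\cG,\cG'$ for the matrices
with columns $\ell_i,f_i,f_i',r_j,g_j,g_j'$. By \emph{transposition} we mean
the passage from $(\cK,B,C)$ to $(\cK^T,C^T,B^T)$. It replaces $\Hr$ by $\Hr^T$
and exchanges left and right data.

The only proofs of the five theorems that we know of are those of their
authors; the later account \cite[Section~4]{FosSU19} refers to \cite{SUBG} for
both interpolation and truncation. The tools we use instead have a long
history. Writing an output error as a dual solution times a residual is
standard in adjoint error analysis \cite{PieG00}; for transfer functions see
\cite[Proposition~3.1]{FenB20}. Counting orders of vanishing is familiar from
interpolatory projection, where higher derivatives are treated in
\cite{GalVV04,BeaG09}. Our choice of $Y$ in the singular case is $C$ times a
generalized inverse of $\cK$. That $C\cK^-B$ is independent of the generalized
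inverse $\cK^-$ under range and kernel inclusions is classical \cite{RaoM71},
and generalized inverses of Loewner pencils are used in \cite{Ant16}. The
proofs below do not rely on any result from these references.

\section{Structured Interpolatory Realizations}\label{sec:main}

\subsection{Interpolation Conditions}

Each condition in \eqref{eq:int} concerns a single point. It therefore suffices
to express the left-hand sides at one node $\sigma$ without an inverse.

\begin{theorem}\label{thm:main}
Let $\cK(\sigma)$ be nonsingular, $r\in\CC^m$, and $\ell\in\CC^p$. Then the
equations
\begin{align}
 \cK(\sigma)v&=Br, & w^T\cK(\sigma)&=\ell^TC,\label{eq:state0}\\
 \cK(\sigma)v'&=-\cK'(\sigma)v, & (w')^T\cK(\sigma)&=-w^T\cK'(\sigma)
 \label{eq:state1}
\end{align}
for $v,w,v',w'\in\CC^n$ can be solved successively, and their solutions satisfy
\begin{subequations}\label{eq:out}
\begin{gather}
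 \Hr(\sigma)r=Cv,\qquad \Hr'(\sigma)r=Cv',\label{eq:outR}\\
 \ell^T\Hr(\sigma)=w^TB,\qquad \ell^T\Hr'(\sigma)=(w')^TB,\label{eq:outL}\\
 \ell^T\Hr'(\sigma)r=-w^T\cK'(\sigma)v.\label{eq:outB}
\end{gather}
\end{subequations}
\end{theorem}

\begin{proof}
Solvability is clear. Near $\sigma$, the holomorphic function $Y=C\cK^{-1}$
satisfies $Y\cK=C$ and $YB=\Hr$, so that
\begin{equation}\label{eq:key}
 \Hr r-Cx=Y(Br-\cK x)
\end{equation}
for every vector function $x$. Take $x(s)=v+(s-\sigma)v'$. By \eqref{eq:state0}
and \eqref{eq:state1}, the residual $Br-\cK x$ is $O((s-\sigma)^2)$. Hence so
is $\Hr r-Cx$, which is \eqref{eq:outR}. Transposition gives \eqref{eq:outL}.
Finally,
$\ell^T\Hr'(\sigma)r=\ell^TCv'=w^T\cK(\sigma)v'=-w^T\cK'(\sigma)v$.
\end{proof}

Collecting the vectors for all data in matrices gives the statements in the
form in which they appear in \cite{SUBG}.

\begin{corollary}[{\cite[Theorems~3.2, 3.11, and~3.17]{SUBG}}]\label{cor:matrix}
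Let $\cK$ be nonsingular at all nodes.
\begin{enumerate}
\item Let the columns $v_j$ of $P_\cG$ and $w_i$ of $P_\cF$ solve
\begin{equation}\label{eq:data}
 \cK(\sigma_j)v_j=Br_j,\qquad w_i^T\cK(\mu_i)=\ell_i^TC .
\end{equation}
Then \eqref{eq:int0} holds if and only if $\cG=CP_\cG$ and $\cF^T=P_\cF^TB$.
For $\mu_i=\sigma_j$, condition \eqref{eq:int2} holds if and only if
$w_i^T\cK'(\sigma_j)v_j=-\theta_{ij}$.

\item Assume \eqref{eq:affine}. The right conditions in \eqref{eq:int0} hold if
and only if \eqref{eq:mR0} has a solution $P_\cG$, and those in \eqref{eq:int0}
and \eqref{eq:int1} hold together if and only if
\eqref{eq:mR0}--\eqref{eq:mR1} have a solution $P_\cG,P_{\cG'}$:
\begin{align}
 \cG&=CP_\cG, & \sum_k A_kP_\cG h_k(\cS)&=B\cR,\label{eq:mR0}\\
 \cG'&=CP_{\cG'}, & \sum_k A_kP_{\cG'}h_k(\cS)&=-\sum_k A_kP_\cG h_k'(\cS).
 \label{eq:mR1}
\end{align}
The left conditions are characterized in the same way by
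\begin{align}
 \cF^T&=P_\cF^TB, & \sum_k h_k(\cM)P_\cF^TA_k&=\cL^TC,\label{eq:mL0}\\
 (\cF')^T&=P_{\cF'}^TB, &
 \sum_k h_k(\cM)P_{\cF'}^TA_k&=-\sum_k h_k'(\cM)P_\cF^TA_k.\label{eq:mL1}
\end{align}
\end{enumerate}
\end{corollary}

\begin{proof}
Insert \eqref{eq:out} into \eqref{eq:int}. For the second part, note that the
$j$th columns of $\sum_kA_kPh_k(\cS)$ and $\sum_kA_kPh_k'(\cS)$ are
$\cK(\sigma_j)Pe_j$ and $\cK'(\sigma_j)Pe_j$, where $e_j$ is the $j$th unit
vector. So the equations involving the $A_k$ are \eqref{eq:state0} and
\eqref{eq:state1}, written once for each datum.
\end{proof}

The first part, with $n$ data on each side, is \cite[Theorem~3.2]{SUBG}, and
the second is then \cite[Theorem~3.17]{SUBG}. Allowing more data and splitting
\eqref{eq:mR0} and \eqref{eq:mL0} into groups of $n$ gives
\cite[Theorem~3.11]{SUBG}.

\subsection{Truncation of Redundant Data}

The proof of Theorem~\ref{thm:main} uses nonsingularity only to solve
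\eqref{eq:state0}--\eqref{eq:state1} and to find $Y$. Both steps remain
possible for redundant data. Following \cite{SUBG}, we consider an affine
structure with
\begin{equation}\label{eq:rank}
 \rank\cK(\sigma)=\rank\begin{bmatrix}A_1&\cdots&A_K\end{bmatrix}
 =\rank\begin{bmatrix}A_1^T&\cdots&A_K^T\end{bmatrix}=:\rho
\end{equation}
at every node $\sigma$.

\begin{theorem}\label{thm:trunc}
Assume \eqref{eq:affine} and \eqref{eq:rank}. Suppose that the equations
\eqref{eq:data} are solvable, that the $\ell_i$ span $\CC^p$, and that the
$r_j$ span $\CC^m$. Let $V,W\in\CC^{n\times\rho}$ be such that $W^T\cK V$ is
nonsingular at the nodes, and set
\[
 \Hr_\rho(s)=CV\bigl(W^T\cK(s)V\bigr)^{-1}W^TB .
\]
Then the conclusions of Theorem~\ref{thm:main} (at every node and for every
choice of solutions) and of Corollary~\ref{cor:matrix} hold with $\Hr_\rho$ in
place of $\Hr$.
\end{theorem}

\begin{proof}
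Fix a node $\sigma$, and let $N=\bigcap_k\ker A_k$ and $U=\sum_k\range A_k$.
The inclusions $N\subseteq\ker\cK(\sigma)$ and $\range\cK(\sigma)\subseteq U$
are equalities by \eqref{eq:rank}. By \eqref{eq:data}, each $\ell_i^TC$
vanishes on $N$ and each $Br_j$ lies in $U$. Hence $CN=0$ and
$\range B\subseteq U$. Since also $\range\cK'(\sigma)\subseteq U$, the
equations for $v$ and $v'$ can be solved successively.

The function $Y=CV(W^T\cK V)^{-1}W^T$ is holomorphic near $\sigma$, and
$YB=\Hr_\rho$. The equation $Y\cK=C$ holds on $\range V$ by the definition of
$Y$, and on $N$ because both sides vanish there. As $\cK(\sigma)V$ is injective
and $\dim N=n-\rho$, these subspaces span $\CC^n$. Thus $Y\cK=C$.

The hypotheses are invariant under transposition, with $V$ and $W$ exchanged.
The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:matrix} now apply
unchanged.
\end{proof}

This contains \cite[Theorems~3.15 and~3.19]{SUBG}. Those theorems assume
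\eqref{eq:rank}, the matrix equations of Corollary~\ref{cor:matrix} (which
include \eqref{eq:data}), and the spanning condition for every group of $n$
directions. They assert that $\Hr_\rho$ satisfies \eqref{eq:int0},
respectively \eqref{eq:int0} and \eqref{eq:int1}, for $V=V_1$ and $W^T=W_1^*$.
Here $[V_1\ V_2]$ and $[W_1\ W_2]$ are unitary, with $A_kV_2=0$ and
$W_2^*A_k=0$ for all $k$. In these bases $\cK(\sigma)$ becomes
$\diag(W_1^*\cK(\sigma)V_1,0)$, so the leading $\rho\times\rho$ block is
nonsingular, as Theorem~\ref{thm:trunc} requires.

\begin{remark}
Theorem~\ref{thm:trunc} also preserves the bitangential conditions
\eqref{eq:int2}, and it needs the directions to span only when taken all
together. Moreover, the kernel and range of $\cK(\sigma)$ are the same at all
nodes, so $W^T\cK V$ is nonsingular at every node if it is at one. In exact
arithmetic one may therefore keep any nonsingular $\rho\times\rho$ submatrix of
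one $\cK(\sigma)$. For row and column selection in Loewner pencils,
see \cite{KarGA21}.
\end{remark}

\begin{remark}[Comparison with the original proofs]
For the values \eqref{eq:int0} alone and nonsingular $\cK$, the proof in
\cite{SUBG} is already a single substitution, and we claim no gain there. The
gain concerns derivatives and truncation. In \cite{SUBG} the product
$\cK^{-1}\cK'\cK^{-1}$ is formed and simplified three times, for Theorems~3.2,
3.17, and~3.19. For Theorems~3.15 and~3.19, the matrix equations are derived
anew for the truncated matrices by means of orthogonal projectors, and the
truncated transfer function and its derivative are then evaluated again.
Identity \eqref{eq:key} and the check that $Y\cK=C$ replace all of these
computations.
\end{remark}

\subsection{Matching Higher Derivatives}

Derivatives beyond the first are set aside in \cite[Remark~3.20]{SUBG} because
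of the calculations they would require. Here we only have to raise the degree
of the trial state.

\begin{corollary}\label{cor:higher}
Let $\cK(\sigma)$ be nonsingular, $r\in\CC^m$, and $d\ge0$. The equations
\begin{equation}\label{eq:chain}
 \cK(\sigma)v^{(0)}=Br,\qquad
 \sum_{a=0}^{\nu}\binom{\nu}{a}\cK^{(a)}(\sigma)v^{(\nu-a)}=0
 \quad(\nu=1,\dots,d)
\end{equation}
can be solved successively, and every solution satisfies
$\Hr^{(\nu)}(\sigma)r=Cv^{(\nu)}$ for $\nu=0,\dots,d$. The same holds for
$\Hr_\rho$ at every node if nonsingularity of $\cK(\sigma)$ is replaced by the
hypotheses of Theorem~\ref{thm:trunc}.
\end{corollary}

\begin{proof}
In both cases $\range\cK(\sigma)$ contains the ranges of $B$ and of all
$\cK^{(a)}(\sigma)$, which gives solvability. For
$x(s)=\sum_{\nu=0}^d v^{(\nu)}(s-\sigma)^\nu/\nu!$, the equations
\eqref{eq:chain} say that $Br-\cK x=O((s-\sigma)^{d+1})$. Apply \eqref{eq:key}.
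\end{proof}

The statement for left directions follows by transposition.

\subsection{Construction of the Realization}

For completeness we show how the two entrywise constructions of \cite{SUBG}
follow. Write $\kappa_{ij}$ for the $(i,j)$ entry of $\cK$. Choosing the
matrices $A_k$ means choosing each $\kappa_{ij}$ in the span of the $h_k$.

First let $K=2$, with $n$ data on each side. Suppose that $\mu_i=\sigma_j$
occurs only for $i=j$, and that $f_i^Tr_i=\ell_i^Tg_i$ in this case. Set
$B=\cF^T$ and $C=\cG$, and require
\[
 \kappa_{ij}(\mu_i)=\ell_i^Tg_j,\qquad \kappa_{ij}(\sigma_j)=f_i^Tr_j,\qquad
 \kappa_{ii}'(\mu_i)=-\theta_{ii}\ \text{ if }\mu_i=\sigma_i .
\]
These are two linear equations for each entry. They are uniquely solvable if
$h_1(\mu_i)h_2(\sigma_j)\ne h_2(\mu_i)h_1(\sigma_j)$ for $\mu_i\neq\sigma_j$,
and $(h_1h_2'-h_1'h_2)(\mu_i)\ne0$ for $\mu_i=\sigma_i$. If the resulting $\cK$
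is nonsingular at the nodes, Corollary~\ref{cor:matrix} with
$P_\cF=P_\cG=I_n$ gives \eqref{eq:int0} and \eqref{eq:int2}. This is
\cite[Corollary~3.6]{SUBG}.

For scalar systems and arbitrary $K$, the sampled function itself supplies the
trial state. The next result is the construction of
\cite[Section~3.4.1]{SUBG}, with multiplicities allowed.

\begin{corollary}\label{cor:siso}
Let $m=p=1$ and $B=C^T=\one$, and let $H$ be holomorphic and nonzero near the
nodes. Give each node a multiplicity and attach it to one row or one column.
Suppose that each $\kappa_{ij}$ interpolates $1/H$, with multiplicities, at the
nodes attached to row $i$ or column $j$. If $\cK$ is nonsingular at the nodes,
then $\Hr$ interpolates $H$ at all nodes with the same multiplicities.
\end{corollary}

\begin{proof}
Near a node attached to column $j$, take $r=1$ and $x=He_j$ in \eqref{eq:key}.
This gives $\Hr-H=Y(\one-H\cK e_j)$, and the $i$th entry of the last factor is
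$H\,(1/H-\kappa_{ij})$. For rows, transpose.
\end{proof}

\section{Examples}\label{sec:examples}

The following examples can be checked by hand.

\begin{example}[Example~\ref{ex:delay} continued]
Here $A_1=A_2=A_3=\one\one^T$. Take at least one left and one right node, none
of them a zero of $\kappa$, with directions equal to $1$. Then \eqref{eq:rank}
holds with $\rho=1$, and $v_j=e_1/\kappa(\sigma_j)$, $w_i=e_1/\kappa(\mu_i)$
solve \eqref{eq:data}. The choice $V=W=e_1$ returns $\Hr_1=1/\kappa$. It is
also the choice made in \cite[Example~3.16]{SUBG}, although for $n>1$ the
vector $e_1$ is not orthogonal to $N$, as \cite[Theorem~3.15]{SUBG} would
require. Theorem~\ref{thm:trunc} covers it.
\end{example}

\begin{example}
The spanning condition cannot be omitted from Theorem~\ref{thm:trunc}. Let
$\cK(s)=s\diag(1,0)$, $B=e_1$, and $C=I_2$. Take the left datum
$(\mu,\ell,f)=(1,e_1,1)$ and the right datum $(\sigma,r,g)=(-1,1,e_2-e_1)$.
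Then $P_\cF=e_1$ and $P_\cG=g$ solve \eqref{eq:mL0} and \eqref{eq:mR0}, and
\eqref{eq:rank} holds with $\rho=1$. The left direction does not span $\CC^2$,
and $V=W=e_1$ gives $\Hr_1(-1)=-e_1\ne g$.
\end{example}

\begin{example}
Let $H=1/\varphi$ with a monic cubic polynomial $\varphi$. We seek a
second-order realization with $n=2$. Attach simple nodes $\mu_1,\mu_2$ to the
rows and double nodes $\sigma_1,\sigma_2$ to the columns. Let the four nodes be
distinct, and different from $(\sigma_1+\sigma_2)/2$ and from the zeros of
$\varphi$. The quadratic interpolants in Corollary~\ref{cor:siso} are
$\kappa_{ij}(s)=\varphi(s)-(s-\mu_i)(s-\sigma_j)^2$. Thus
\[
 \cK=L\begin{bmatrix}\varphi&0\\0&-1\end{bmatrix}R^T,\qquad
 L=\begin{bmatrix}1&s-\mu_1\\1&s-\mu_2\end{bmatrix},\qquad
 R=\begin{bmatrix}1&(s-\sigma_1)^2\\1&(s-\sigma_2)^2\end{bmatrix}.
\]
Since $\det L=\mu_1-\mu_2$ and
$\det R=(\sigma_1-\sigma_2)(2s-\sigma_1-\sigma_2)$, the matrix $\cK$ is
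nonsingular at the nodes, and all six conditions are met. In fact
$\one=Le_1=Re_1$ shows that $\Hr=1/\varphi$ identically.
\end{example}

\section{Conclusion}

The interpolation theorems of \cite{SUBG} follow from the two relations
$Y\cK=C$ and $YB=\Hr$ together with a polynomial trial state. A suitable $Y$
exists when $\cK$ is nonsingular at the nodes. It also exists for the truncated
realization, provided that \eqref{eq:data} is solvable and the rank and
spanning conditions hold. Values, derivatives, and redundant data are thereby
handled by the same argument. As in \cite{SUBG}, nonsingularity or the rank
condition remains a hypothesis, to be checked for the matrices that are
constructed.

\begin{thebibliography}{99}

\bibitem{Ant16}
A.~C. Antoulas.
The Loewner framework and transfer functions of singular/rectangular systems.
\emph{Appl. Math. Lett.}, 54:36--47, 2016.

\bibitem{BeaG09}
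C.~Beattie and S.~Gugercin.
Interpolatory projection methods for structure-preserving model reduction.
\emph{Systems Control Lett.}, 58(3):225--232, 2009.

\bibitem{FenB20}
L.~Feng and P.~Benner.
On error estimation for reduced-order modeling of linear non-parametric and
parametric systems. arXiv:2003.14319, 2020.

\bibitem{FosSU19}
E.~Fosong, P.~Schulze, and B.~Unger.
From time-domain data to low-dimensional structured models.
arXiv:1902.05112, 2019.

\bibitem{GalVV04}
K.~Gallivan, A.~Vandendorpe, and P.~Van~Dooren.
Model reduction of MIMO systems via tangential interpolation.
\emph{SIAM J. Matrix Anal. Appl.}, 26(2):328--349, 2004.

\bibitem{KarGA21}
D.~S. Karachalios, I.~V. Gosea, and A.~C. Antoulas.
The Loewner framework for system identification and reduction.
In \emph{Model Order Reduction, Volume~1}. De Gruyter, 2021.

\bibitem{MayA07}
A.~J. Mayo and A.~C. Antoulas.
A framework for the solution of the generalized realization problem.
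\emph{Linear Algebra Appl.}, 425:634--662, 2007.

\bibitem{PieG00}
N.~A. Pierce and M.~B. Giles.
Adjoint recovery of superconvergent functionals from PDE approximations.
\emph{SIAM Rev.}, 42(2):247--264, 2000.

\bibitem{RaoM71}
C.~R. Rao and S.~K. Mitra.
\emph{Generalized Inverse of Matrices and its Applications}.
Wiley, New York, 1971.

\bibitem{SUBG}
P.~Schulze, B.~Unger, C.~Beattie, and S.~Gugercin.
Data-driven structured realization. arXiv:1611.02072, 2016.
Journal version: \emph{Linear Algebra Appl.}, 537:250--286, 2018.

\end{thebibliography}
\end{document}
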